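\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{On the Dimension of the Space of Convex Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partitions of $\R^d$ into $n$ convex regions form a finite union of semialgebraic sets, whose dimension $D(d,n)$ counts the degrees of freedom of a convex partition. It is known that $D(2,n)=4n-7$, and Le\'on conjectured that $D(3,n)=4n-5$, which is the dimension of the space of power diagrams. We disprove this conjecture for every $n\ge9$ and show that $D(d,n)$ is quadratic in $n$ for every fixed $d\ge3$. For every fixed $d\ge5$, we find the leading term: $D(d,n)\sim n^2/2$, independently of $d$. The lower bounds come from constructions that place quadratically many free spline knots on the boundaries of linearly many regions. The upper bound states that each hyperplane of a partition carries at most one degree of freedom, up to a term that is linear in $n$. Its proof rests on the log-concavity of the Gaussian measure.
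\end{abstract}

\section{Introduction}

Partitions of space into convex regions appear as the decision regions of classifiers, the cells of quantizers, and the linear regions of neural networks (NNs). The most familiar ones are the regular partitions, or power diagrams, whose regions are
\begin{equation}
P_j=\{x\in\R^d\colon a_j(x)\ge a_i(x)\text{ for }i=1,\ldots,n\}
\end{equation}
for some affine functions $a_1,\ldots,a_n$. For $d,n\ge2$, they form a space of dimension $(d+1)(n-1)-1$. They serve as the search space in the work on convex equipartitions \cite{KHA,BZ} that grew out of a problem of Nandakumar and Ramana Rao.

Not every convex partition is regular, and one would like to know how much is lost by this restriction. Le\'on and Ziegler constructed the space of all partitions of $\R^d$ into $n$ convex regions and decomposed it into semialgebraic pieces \cite{Leon,LZ}. Its dimension $D(d,n)$ equals $4n-7$ for $d=2$ and $n\ge3$. For $d\ge3$, two points of view give very different estimates.

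\begin{itemize}
\item {\em Comparison with regular partitions.} In dimension $d\ge3$, every simple face-to-face partition is regular \cite{Davis,Aur}. This suggests that the additional freedom found in the plane disappears in space. On the basis of a heuristic count, Le\'on conjectured that
\begin{equation}\label{eq:conj}
D(3,n)=4n-5,
\end{equation}
the dimension of the regular partitions \cite[Chapter 6]{Leon}.

\item {\em Comparison with packings.} Arbitrarily many convex polyhedra in $\R^3$ can be pairwise adjacent \cite{Bes}. When the sets need not cover the space, all $d\binom n2$ parameters of their separating hyperplanes matter, as the work of Alon and Onn on separable partitions of point sets shows \cite{AO}. The same count gives $D(d,n)\le d\binom n2$.
\end{itemize}

We know of no earlier superlinear lower bound, so that even the order of growth of $D(d,n)$ was open.

Convex partitions also appear in the work of Goujon, Etemadi, and Unser on NNs with general piecewise-linear activations \cite{GEU}. They describe a layer as an arrangement of convex partitions. Up to $d$ partitions can multiply their numbers of regions, and the extremal examples are layers of linear splines. Our simplest example is similar, but multiplies parameters instead of regions. Most cells of an arrangement are merged, and each merged cell leaves behind a spline coefficient that can still be chosen freely.

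We obtain three results.
\begin{enumerate}[label=(\roman*)]
\item A general upper bound. The partitions whose walls lie in at most $H$ hyperplanes have at most $H+(d-1)(n-1)$ degrees of freedom. For $d\ge3$, this is exact on a range of $H$ of quadratic length.
\item A disproof of \eqref{eq:conj} for all $n\ge9$, together with the order of growth $D(d,n)=\Theta(n^2)$ for every fixed $d\ge3$.
\item The asymptotic formula $D(d,n)\sim n^2/2$ for every fixed $d\ge5$.
\end{enumerate}

Section \ref{sc:prelim} sets up the space of partitions. Section \ref{sc:upper} contains the upper bound, and Section \ref{sc:lower} the constructions and their consequences. The proofs of the main statements are in the appendices.

\section{Mathematical Preliminaries}\label{sc:prelim}

\subsection{Convex Partitions and Their Walls}

\begin{definition}[Convex partition, following \cite{LZ,GEU}]
An $n$-partition of $\R^d$ is a tuple $(P_1,\ldots,P_n)$ of closed convex sets that cover $\R^d$ and whose interiors are nonempty and pairwise disjoint.
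\end{definition}

Throughout, $n\ge2$. Regions are not required to meet face to face. If $P_i\cap P_j$ has dimension $d-1$, we call it a \emph{wall} and write $i\sim j$. These pairs are the edges of the \emph{adjacency graph}. The \emph{wall function} $\ell_{ij}=-\ell_{ji}$ is the affine function with unit gradient that is nonpositive on $P_i$ and nonnegative on $P_j$. Its zero set is a \emph{wall hyperplane}. Several walls may lie in the same hyperplane.

\begin{lemma}\label{lm:walls}
The adjacency graph is connected, and
\begin{equation}\label{eq:cell}
P_j=\{x\in\R^d\colon\ell_{ij}(x)\ge0\text{ for all }i\sim j\}.
\end{equation}
The walls of $P_j$ cover its boundary, and any two of them meet in dimension less than $d-1$.
\end{lemma}

These facts are standard \cite{LZ}. A proof is recalled in Appendix \ref{ap:upper}.

\subsection{Dimension of the Space of Partitions}

For a graph $G$ on $\{1,\ldots,n\}$, let $X_G$ be the set of all tuples of wall functions of $n$-partitions with adjacency graph $G$. By \eqref{eq:cell}, it is in bijection with the set of these partitions. It is semialgebraic by the Tarski--Seidenberg theorem.

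\begin{definition}[Dimension]
We set $D(d,n)=\max_G\dim X_G$. We write $D(d,n;H)$ for the same maximum when each $X_G$ is restricted to the partitions with at most $H$ distinct wall hyperplanes.
\end{definition}

In particular, $D(d,n)=D\bigl(d,n;\binom n2\bigr)$.

\subsection{Two Classical Tools}

We use the following properties of the dimension of semialgebraic sets \cite{BCR}.
\begin{itemize}
\item A semialgebraic map does not increase dimension, and an injective one preserves it.
\item If such a map has an image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$.
\item A set of dimension $D$ has a projection onto $D$ of the coordinates whose image has nonempty interior.
\end{itemize}

We also use Pr\'ekopa's theorem \cite{Pre} in the following form. If $\rho$ is an integrable log-concave function on $\R^d$ and $K\subset\R^d\times\R$ is convex, then $t\mapsto\int_{\{x\colon(x,t)\in K\}}\rho(x)\,\mathrm dx$ is log-concave.

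\section{Upper Bound on the Dimension}\label{sc:upper}

\subsection{Three-Term Relations}

Three hyperplanes through a common subspace of codimension two have linearly dependent equations. Because the regions cover the space, there must be many independent relations of this kind.

\begin{proposition}\label{pr:rank}
Let $f_1,\ldots,f_H$ be affine functions that define the distinct wall hyperplanes of an $n$-partition of $\R^d$. The vectors $\lambda\in\R^H$ that have at most three nonzero entries and satisfy $\sum_a\lambda_af_a=0$ span a space of dimension at least $H-n+1$.
\end{proposition}

A vector orthogonal to all these relations describes a parallel displacement of the hyperplanes that is consistent in codimension two. We show that such a displacement is determined by the first variations of the Gaussian measures of the regions. This use of concavity follows the classical proof of uniqueness in Minkowski's problem. A related statement for power diagrams is given in \cite{AHA}.

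\subsection{One Degree of Freedom per Hyperplane}

\begin{theorem}[Upper bound]\label{th:upper}
For all $d$, $n$, and $H$,
\begin{equation}
D(d,n;H)\le H+(d-1)(n-1).
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
D(d,n)\le d(n-1)+\binom{n-1}{2}.
\end{equation}
\end{theorem}

Proposition \ref{pr:rank} and Theorem \ref{th:upper} are proved in Appendix \ref{ap:upper}. Some comments are in order.
\begin{itemize}
\item For $d=2$ and $n\ge3$, the adjacency graph is planar, so that $H\le3n-6$. The theorem then gives $4n-7$, the exact value found in \cite{Leon}.
\item For large $n$, the bound \eqref{eq:upper} improves on $d\binom n2$ by a factor $d$.
\item No genericity is assumed. The bound also holds for degenerate partitions, where a count of unknowns and equations can fail because of incidence theorems.
\item Rank estimates have been used before to bound the degrees of freedom of configurations with many collinear triples \cite{DGOS}. There, the rank comes from the density of the triples. Here, it comes from convexity.
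\end{itemize}

\section{Families of Partitions of Quadratic Dimension}\label{sc:lower}

\subsection{A Single Layer of Splines}

The mechanism is already visible in a prism $[0,a]\times Q$, where $a$ is a positive integer and $Q$ is a convex $b$-gon. Let $\psi_k$ be an affine function that is nonnegative on $Q$ and vanishes there only at the $k$th vertex. We scale these functions so that the corners $\{y\in Q\colon\psi_k(y)\le1\}$ are disjoint.

One partition cuts the prism into $a$ slices of unit thickness. A second one cuts off the $b$ long edges. Their arrangement has $a(b+1)$ cells, the full product allowed by \cite[Theorem 1]{GEU}. We merge the $a$ cells along each long edge, and we let the depth of the cut follow a concave linear spline $\varphi_k\colon[0,a]\to(0,1)$ with integer knots. The regions become
\begin{align*}
B_k&=\{(x,y)\in[0,a]\times Q\colon\psi_k(y)\le\varphi_k(x)\},\\
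S_i&=\{(x,y)\in[i-1,i]\times Q\colon\psi_k(y)\ge\varphi_k(x)\text{ for all }k\}.
\end{align*}
Each $B_k$ is convex because $\varphi_k$ is concave. Each $S_i$ is convex because all splines are affine on $[i-1,i]$. The exterior of the prism splits into $b+2$ convex regions. We thus have $a+2b+2$ regions and $(a+1)b$ independent spline values, which already gives $D(3,n)\ge n^2/8-O(n)$.

To do better, we let a region act as a slice for many regions and as a corner for many others.

\subsection{Many Layers: Bending a Decision List}

Let $h_2,\ldots,h_n$ be nonconstant affine functions on $\R^d$. They define a decision list, which assigns to $x$ the largest $k$ with $h_k(x)\ge0$, or the label $1$ if there is none. We bend its boundaries at the indices in a set $A\subset\{3,\ldots,n\}$.

Given coefficients $s_{lk}\ge0$ for $2\le l<k\le n$, with $s_{lk}=0$ when $k\notin A$, put
\begin{align}
g_{ik}&=h_k+\sum_{l=i+1}^{k-1}s_{lk}h_l\qquad(1\le i<k\le n),\label{eq:g}\\
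P_j&=\{x\colon g_{ij}(x)\ge0\text{ for all }i<j,\ \ g_{jk}(x)\le0\text{ for all }k>j\}.\label{eq:P}
\end{align}
Wherever the signs of $h_2,\ldots,h_{k-1}$ are nonincreasing, we have
\[
\min_{i<k}g_{ik}=h_k-\sum_{l=2}^{k-1}s_{lk}\,\mathrm{ReLU}(-h_l),
\]
with $\mathrm{ReLU}(u)=\max(u,0)$. The $k$th boundary is therefore a concave spline with $k-2$ knots.

The sets \eqref{eq:P} are convex, but in general they leave gaps. To state a condition that prevents this, we extend each affine function $c+\langle w,x\rangle$ to the compact hemisphere
\[
\mathbb S=\{(x_0,x)\in\R\times\R^d\colon x_0\ge0,\ x_0^2+\|x\|^2=1\}
\]
by the formula $cx_0+\langle w,x\rangle$. The points with $x_0>0$ represent $\R^d$, with the same signs.

\begin{proposition}[Bending]\label{pr:bend}
Assume the following.
\begin{enumerate}[label=(\roman*)]
\item If $k\in A$ and $2\le i<j<k$, then $h_i>0$ at every point of $\mathbb S$ where $h_j\ge0$, $h_k\ge0$, and $h_l\le0$ for all $l>k$.
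\item If $1\le i<k\le n$, then some point of $\R^d$ satisfies $h_k=0$, $h_l>0$ for $2\le l\le i$, and $h_l<0$ for all $l>i$ with $l\ne k$.
\end{enumerate}
Then, for all sufficiently small perturbations of $h_2,\ldots,h_n$ and all sufficiently small coefficients $s_{lk}$, the sets \eqref{eq:P} form an $n$-partition. Its adjacency graph is complete, and $\ell_{ik}$ is a positive multiple of $g_{ik}$.
\end{proposition}

Such decision lists can be read off any polytope of dimension $d-1$.

\begin{definition}[Weight of a labeled polytope]
Let $Q$ be a polytope with facets $F_2,\ldots,F_n$. An index $k\ge3$ is \emph{free} if $F_k\cap F_j=\emptyset$ for all $j<k$. The weight of $Q$ is
\[
w(Q)=\sum_{k\text{ free}}(k-2).
\]
\end{definition}

\begin{theorem}[Lower bound]\label{th:lower}
Let $d\ge3$ and let $Q$ be a $(d-1)$-dimensional polytope with facets $F_2,\ldots,F_n$. For every integer $H$ with $n-1\le H\le n-1+w(Q)$,
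\begin{equation}
D(d,n;H)=H+(d-1)(n-1).
\end{equation}
In particular, $D(d,n)\ge d(n-1)+w(Q)$.
\end{theorem}

Both statements are proved in Appendix \ref{ap:lower}.

\subsection{Application to Each Dimension}

It remains to choose polytopes of large weight.

\paragraph{Dimension Three.}
Label the sides of an $(n-1)$-gon, in cyclic order, by
\[
n,\quad n-2,\ n-1,\quad n-4,\ n-3,\quad n-6,\ n-5,\quad\ldots,
\]
with the label $2$ placed last if $n$ is odd. A side with label $n-2i\ge3$, where $i\ge1$, has two neighbors with larger labels and is therefore free. The weight is $(n-4)+(n-6)+\cdots=\lfloor(n-3)^2/4\rfloor$.

\paragraph{Dimension Four.}
Start from a tetrahedron with a marked vertex, and assign the labels in decreasing order as facets are created. In each round, cut off the marked vertex, then cut off two of the three new vertices, and mark the third. Stop at $n-1$ facets. If each cut is shallow enough, the second and third facets of a round meet no facet created after them. Hence, two out of every three labels below $n-3$ are free, and the weight is at least $n^2/3-O(n)$.

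\paragraph{Dimensions Five and Higher.}
Let $p=\lfloor(d-1)/2\rfloor\ge2$ and let $n$ be large. Take a product of $p$ polygons with $\lceil n^{1/p}\rceil$ sides, multiplied by a segment if $d$ is even. It has at least $n$ vertices and $m=O(n^{1/p})$ facets, which receive the largest labels. Cut off $n-1-m$ vertices by disjoint shallow cuts. All of $3,\ldots,n-m$ are then free, and the weight is at least $\binom{n-m-1}{2}$.

\medskip
Together with Theorems \ref{th:upper} and \ref{th:lower}, these three families prove our main result.

\begin{corollary}\label{cr:main}
For every fixed $d\ge3$, we have $D(d,n)=\Theta(n^2)$. More precisely, $D(d,n)\le n^2/2+O(n)$ and
\begin{align}
D(3,n)&\ge3(n-1)+\bigl\lfloor(n-3)^2/4\bigr\rfloor&&(n\ge4),\label{eq:three}\\
D(4,n)&\ge n^2/3-O(n),\\
D(d,n)&\ge n^2/2-O\bigl(n^{1+1/\lfloor(d-1)/2\rfloor}\bigr)&&(d\ge5).
\end{align}
\end{corollary}

The right-hand side of \eqref{eq:three} exceeds $4n-5$ for every $n\ge9$. For instance, $D(3,9)\ge33$, whereas \eqref{eq:conj} predicts $31$.

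\subsection{Application to Classifiers with Convex Decision Regions}

A partition labels a finite set if each point of the set lies in the interior of a region. The dimension is the exact growth exponent of the number of labelings.

\begin{corollary}\label{cr:growth}
For fixed $d$ and $n$, the largest number of labelings that $n$-partitions induce on a set of at most $N$ points of $\R^d$ is $\Theta\bigl(N^{D(d,n)}\bigr)$.
\end{corollary}

The proof is in Appendix \ref{ap:lower}.

\begin{remark}
If the classes are only required to have disjoint convex hulls, the exponent is $d\binom n2$ for $d\ge3$ \cite{AO}. For $d\ge5$ and large $n$, the requirement that convex decision regions fill the space thus divides the exponent by about $d$. The exponent still remains far above that of linear multiclass classifiers, which produce only regular partitions.
\end{remark}

\section{Conclusion}

The number of degrees of freedom of a convex partition is linear in the number of regions in the plane, and quadratic from dimension three onward. Regular partitions therefore account for a vanishing fraction of the dimension of the space of all partitions. The additional parameters can be realized as the coefficients of concave splines on the boundaries of a decision list, and from dimension five onward this construction is asymptotically optimal.

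We have not determined the leading constant for $d=3$ and $d=4$. Our bounds place $D(d,n)/n^2$ asymptotically in $[1/4,1/2]$ and $[1/3,1/2]$, respectively. Our examples are also not face to face, and we do not know whether face-to-face partitions can have superlinearly many degrees of freedom.

\appendix
\section*{Appendices}

\section{Proofs for Sections \ref{sc:prelim} and \ref{sc:upper}}\label{ap:upper}

\subsection{Walls}

\begin{proof}[Proof of Lemma \ref{lm:walls}]
Separate each pair of regions by a hyperplane, and let $P_j'\supset P_j$ be the intersection of the $n-1$ closed half-spaces assigned to $P_j$. An interior point of $P_j'$ belongs to no other region, hence to $P_j$. Thus $P_j=P_j'$ is a polyhedron.

Each facet of $P_j$ is covered by the other regions. The intersections of dimension $d-1$ cover a dense subset of the facet and are closed, so they cover all of it. This proves \eqref{eq:cell}. If two walls of $P_j$ overlapped in dimension $d-1$, the two neighbors would lie on the same side of the overlap, and their interiors would meet.

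Finally, a generic segment between the interiors of two regions avoids every intersection $P_i\cap P_j$ of dimension less than $d-1$. It therefore yields a path in the adjacency graph.
\end{proof}

\subsection{Rank of the Three-Term Relations}

\begin{proof}[Proof of Proposition \ref{pr:rank}]
Rescaling the $f_a$ does not affect the statement, so we give them unit gradients. Let $Z\subset\R^H$ be the orthogonal complement of the relations with at most three terms. We must show that $\dim Z\le n-1$.

For $z\in Z$, set $z_{ij}=\pm z_a$ when $\ell_{ij}=\pm f_a$. With $\rho$ the standard Gaussian density, define
\[
P_j(t)=\{x\colon\ell_{ij}(x)+tz_{ij}\ge0\text{ for all }i\sim j\},\qquad
V_j(t)=\int_{P_j(t)}\rho.
\]
Each facet hyperplane of $P_j$ is translated at constant speed. By Lemma \ref{lm:walls},
\[
V_j'(0)=\sum_{i\sim j}z_{ij}\int_{P_i\cap P_j}\rho,
\]
where the integrals are $(d-1)$-dimensional. These $n$ numbers are linear in $z$, and their sum is zero because $z_{ij}=-z_{ji}$. It therefore suffices to show that they cannot all vanish for $z\ne0$. Suppose that they do, and normalize $z$ so that $\max_a|z_a|=1$.

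\medskip\noindent\emph{Step 1: The displaced regions cover the space up to third order.} We claim that
\begin{equation}\label{eq:cover}
\sum_{j=1}^nV_j(t)\ge1-O(|t|^3).
\end{equation}
There are constants $C\ge1$ and $\delta_0>0$ with the following property. For all $x$ and all $\delta\le\delta_0$, the wall hyperplanes within distance $\delta$ of $x$ have a common point within distance $C\delta$ of $x$. Indeed, there are finitely many subfamilies. For an inconsistent linear system, the residual is bounded away from zero. For a consistent one, the distance to the solution set is at most a constant times the residual.

Let $0<C^3|t|\le\delta_0$ and fix $x$. For $r=0,1,2,3$, let $E_r$ be the intersection of the wall hyperplanes within distance $C^r|t|$ of $x$, with $E_r=\R^d$ if there is none. These are nested nonempty affine subspaces, and $\operatorname{dist}(x,E_r)\le C^{r+1}|t|$.

If $E_3$ has codimension at least three, then $x$ lies within distance $C^4|t|$ of one of finitely many fixed subspaces of codimension at least three. Such points have Gaussian measure $O(|t|^3)$.

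Otherwise, the four codimensions lie in $\{0,1,2\}$, so that $E_r=E_{r+1}=:E$ for some $r\le2$. Let $y$ be the point of $E$ nearest to $x$. We distinguish two kinds of functions $f_a$.
\begin{itemize}
\item If $f_a$ does not vanish identically on $E$, then $|f_a(x)|>C^{r+1}|t|$. Hence $f_a(y)$ and $f_a(x)+tz_a$ are nonzero and have the sign of $f_a(x)$.
\item The $f_a$ that vanish on $E$ span a space of dimension at most two. Choose a basis among them. Its gradients are independent, so some $v\in\R^d$ satisfies $\langle\nabla f_a,v\rangle=z_a$ on this basis. Every other such $f_a$ is tied to the basis by a relation with at most three terms, which $z$ also satisfies. Hence $f_a(x)+tz_a=f_a(x+tv)$ for all of them.
\end{itemize}
Put $y'=y+\varepsilon(x+tv-y)$. For small $\varepsilon>0$, the sign of $f_a(y')$ equals the sign of $f_a(x)+tz_a$ for every $a$. The point $y'$ belongs to some $P_j$, and thus $x\in P_j(t)$. This proves \eqref{eq:cover}.

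\medskip\noindent\emph{Step 2: Measure is lost at second order.} The set $\{(x,t)\colon x\in P_j(t)\}$ is convex, so $V_j$ is log-concave. Since $V_j(0)>0$ and $V_j'(0)=0$,
\begin{equation}\label{eq:weak}
V_j(t)\le V_j(0)\qquad\text{for all }j\text{ and }t.
\end{equation}

Choose a wall with $z_{ij}\ne0$, and a point in the relative interior of the facet of $P_j$ that contains this wall. Let $\chi\ge0$ be a smooth function that is positive at this point and is supported in a small ball that meets no other facet hyperplane of $P_j$. Put $\eta=-\ell_{ij}\chi$ and $\mu(u)=\int_{\{\ell_{ij}=u\}}\chi$. For small $t$,
\[
\int_{P_j(t)}\eta-\int_{P_j}\eta=\int_{-tz_{ij}}^{0}(-u)\,\mu(u)\,\mathrm du
=\tfrac12\mu(0)z_{ij}^2t^2+O(|t|^3),
\]
and $\mu(0)>0$.

The Hessian of $\log\rho$ is $-I$, and $\eta$ is smooth with compact support. Hence $\rho+\kappa\eta$ is positive and log-concave for some fixed small $\kappa>0$. Its integral over $P_j(t)$ is a log-concave function of $t$ with zero derivative at $0$, and is therefore maximal at $0$. It follows that, for this index $j$,
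\[
V_j(t)\le V_j(0)-ct^2+O(|t|^3)\qquad\text{with }c>0.
\]
We add the inequalities \eqref{eq:weak} for the other regions and find that the total measure is at most $1-ct^2+O(|t|^3)$. This contradicts \eqref{eq:cover}.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix the adjacency graph, and fix which wall functions are equal or opposite. This splits the partitions into finitely many semialgebraic sets. Let $X$ be one of them. Since the claimed bound increases with $H$, we may assume that its members have exactly $H$ wall hyperplanes.

Choose one wall function for each hyperplane and multiply each by an arbitrary positive number. The resulting tuples $(f_1,\ldots,f_H)$ form a semialgebraic set $Y$ of $H\times(d+1)$ matrices, with
\[
\dim Y=\dim X+H.
\]
If $H\le n-1$, then $\dim X\le dH\le H+(d-1)(n-1)$.

Otherwise, put $q=H-n+1$. Let $\mathcal M$ be the set of $q\times H$ matrices of rank $q$ in which each row has at most three nonzero entries, one of them equal to $1$. Then $\dim\mathcal M\le2q$. By Proposition \ref{pr:rank}, every $f\in Y$ satisfies $Mf=0$ for some $M\in\mathcal M$. For fixed $M$, the solutions $f$ form a vector space of dimension $(d+1)(n-1)$. Thus $Y$ lies in the projection of a set of pairs $(M,f)$ of dimension at most $2q+(d+1)(n-1)$, and
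\[
\dim X\le2(H-n+1)+(d+1)(n-1)-H=H+(d-1)(n-1).
\]
The choice $H=\binom n2$ gives \eqref{eq:upper}.
\end{proof}

\section{Proofs for Section \ref{sc:lower}}\label{ap:lower}

\subsection{Bending}

\begin{proof}[Proof of Proposition \ref{pr:bend}]
We write $\bar h_l$ for the unperturbed functions, which satisfy (i) and (ii), and $h_l$ for the perturbed ones. From \eqref{eq:g},
\begin{equation}\label{eq:step}
g_{k-1,k}=h_k,\qquad g_{l-1,k}-g_{lk}=s_{lk}h_l\quad(2\le l<k).
\end{equation}
Each $g_{ik}$ is close to $\bar h_k$ and hence nonconstant. It separates $P_i$ from $P_k$, so the interiors are pairwise disjoint.

\medskip\noindent\emph{The regions cover $\R^d$.} Suppose otherwise. There is then a sequence of parameters $(h,s)\to(\bar h,0)$, each with a point $p\in\mathbb S$ that represents an uncovered point of $\R^d$. For each term, let $j$ be the largest index such that $g_{ij}(p)\ge0$ for all $i<j$. The index $1$ always qualifies. After passing to a subsequence, $j$ is constant and $p\to\bar p\in\mathbb S$.

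By the maximality of $j$,
\begin{equation}\label{eq:min}
\min_{i<k}g_{ik}(p)<0\qquad\text{for every }k>j.
\end{equation}
In the limit, $\bar h_k(\bar p)\le0$ for all $k>j$. If $j\ge2$, we also have $h_j(p)=g_{j-1,j}(p)\ge0$, and thus $\bar h_j(\bar p)\ge0$.

Fix $k>j$. We show that $g_{jk}(p)<0$ for all late terms of the sequence. This places $p$ in $P_j$, which is a contradiction.

If $k\notin A$, all the $g_{ik}$ coincide and \eqref{eq:min} applies. If $\bar h_k(\bar p)<0$, the claim follows by continuity. There remains the case $k\in A$ and $\bar h_k(\bar p)=0$. Assumption (i) then applies at $\bar p$ and gives
\begin{equation}\label{eq:order}
\bar h_l(\bar p)\ge0\ \Longrightarrow\ \bar h_i(\bar p)>0\qquad(2\le i<l<k).
\end{equation}
This determines the signs of $h_2(p),\ldots,h_{k-1}(p)$ for late terms.
\begin{itemize}
\item For $2\le l<j$, \eqref{eq:order} gives $\bar h_l(\bar p)>0$, so $h_l(p)>0$. We already know that $h_j(p)\ge0$ if $j\ge2$.
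\item We have $h_{j+1}(p)<0$. Otherwise, $h_2,\ldots,h_{j+1}$ would all be nonnegative at $p$, and so would every $g_{i,j+1}$, contrary to \eqref{eq:min}.
\item For $j+1<l<k$, we have $\bar h_l(\bar p)<0$, since otherwise \eqref{eq:order} would give $\bar h_{j+1}(\bar p)>0$. Hence $h_l(p)<0$.
\end{itemize}
By \eqref{eq:step}, the sequence $g_{1k}(p),\ldots,g_{k-1,k}(p)$ is nonincreasing up to the index $j$ and nondecreasing after it. Its minimum is $g_{jk}(p)$, which is negative by \eqref{eq:min}.

\medskip\noindent\emph{All pairs are adjacent.} Fix $i<k$ and a small open ball $B$ around the point given by (ii). For small perturbations, the strict inequalities in (ii) hold throughout $B$.

If $j<i$, then $g_{j,j+1}=h_{j+1}>0$ on $B$. If $j>i$ and $j\ne k$, then $g_{j-1,j}=h_j<0$ on $B$. In both cases $B$ misses $P_j$, so $B\subset P_i\cup P_k$.

Since $g_{ik}$ is close to $\bar h_k$, it takes both signs on $B$. The negative part of $B$ lies in $P_i$ and the positive part in $P_k$. Both regions therefore have nonempty interior, and they share a wall in $\{g_{ik}=0\}$.
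\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Write the cone over $Q$ as $K=\{x\in\R^d\colon\psi_l(x)\ge0,\ l=2,\ldots,n\}$, where the linear form $\psi_l$ corresponds to $F_l$. For each $l$, choose $q_l$ in the relative interior of the cone over $F_l$. Then $\psi_l(q_l)=0$, and all other forms are positive at $q_l$. Let $A$ be the set of free indices, and set
\[
h_l(x)=L^{-l}-\psi_l(x).
\]
We verify the assumptions of Proposition \ref{pr:bend} for large $L$.

\medskip\noindent\emph{Assumption (i).} Let $k\in A$ and $2\le j<k$. We first show that
\begin{equation}\label{eq:zero}
\psi_j(x)\le0,\quad\psi_k(x)\le0,\quad\psi_l(x)\ge0\text{ for all }l>k
\quad\Longrightarrow\quad x=0.
\end{equation}
Choose $\lambda\ge0$ such that $x'=x+\lambda q_j$ satisfies $\psi_k(x')=0$. Then $\psi_l(x')\ge0$ for all $l>k$. Since $d\ge3$, the cone over $F_k$ is cut out of its hyperplane by the forms of the facets that meet $F_k$. Such facets exist, and their labels exceed $k$. Hence $k<n$, and $x'$ lies in the cone over $F_k$.

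As $\psi_j(x')\le0$, the point $x'$ also lies in the cone over $F_j$. The two facets are disjoint, so $x'=0$ and $x=-\lambda q_j$. The inequality $\psi_n(x)\ge0$ now forces $\lambda=0$, which proves \eqref{eq:zero}.

By \eqref{eq:zero} and compactness, there is $c>0$, independent of $L$, such that
\[
\max(\psi_j(x),\psi_k(x))\ge c\|x\|\qquad\text{whenever }\psi_l(x)\ge0\text{ for all }l>k.
\]
Let $(x_0,x)\in\mathbb S$ satisfy $h_j\ge0$, $h_k\ge0$, and $h_l\le0$ for $l>k$. Then $\psi_l(x)\ge L^{-l}x_0\ge0$ for $l>k$, and hence $c\|x\|\le L^{-j}x_0$. In particular, $x_0>0$. For $2\le i<j$ and large $L$,
\[
h_i(x_0,x)\ge x_0\bigl(L^{-i}-\|\psi_i\|L^{-j}/c\bigr)>0.
\]

\medskip\noindent\emph{Assumption (ii).} Given $i<k$, fix a vector $e$ with $\psi_k(e)=1$ and take
\[
x=L^{-i-1/2}q_k+L^{-k}e.
\]
Then $h_k(x)=0$. For $l\ne k$, we have $\psi_l(x)=L^{-i-1/2}\bigl(\psi_l(q_k)+O(L^{-1/2})\bigr)$. For large $L$, this lies strictly between $L^{-i-1}$ and $L^{-i}$. Thus $h_l(x)$ is positive for $l\le i$ and negative for $l>i$.

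\medskip\noindent\emph{Count of the parameters.} There are $w(Q)$ coefficients $s_{lk}$ with $k\in A$. Let $H-n+1$ of them range over a small interval $(0,s_0)$, and set the others to zero. Let each $h_k$ range over a small neighborhood in the $d$-dimensional set of affine functions with the same gradient norm.

Proposition \ref{pr:bend} gives a semialgebraic map from these parameters to $X_G$, where $G$ is the complete graph. By \eqref{eq:step}, each partition in the image has at most $(n-1)+(H-n+1)=H$ wall hyperplanes.

This map is injective. First, $h_k$ is recovered from $\ell_{k-1,k}$, because its gradient norm is fixed. Next, suppose that $g_{lk}$ is known, where $2\le l<k$. The unperturbed $h_k$ and $h_l$ are linearly independent by (ii), so $g_{lk}$ and $h_l$ are independent as well. There is thus only one value of $s_{lk}$ for which $g_{lk}+s_{lk}h_l$ is a multiple of $\ell_{l-1,k}$. Descending induction on $l$ recovers all coefficients.

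We conclude that
\[
D(d,n;H)\ge d(n-1)+H-n+1=H+(d-1)(n-1),
\]
and Theorem \ref{th:upper} gives equality.
\end{proof}

\subsection{Number of Labelings}

\begin{proof}[Proof of Corollary \ref{cr:growth}]
Write $D=D(d,n)$. For a partition in $X_G$, the labels of $N$ points are determined by the signs of $O(N)$ linear functions of the wall coefficients. The Zariski closure of $X_G$ is a fixed real variety of dimension at most $D$. On such a variety, $O(N)$ polynomials of bounded degree realize $O(N^D)$ sign patterns \cite{BPR}. Summing over $G$ proves the upper bound.

For the lower bound, choose a partition at which some $X_G$ has local dimension $D$. In the relative interior of each wall, choose $d$ affinely independent points that belong to no third region. Draw short disjoint segments centered at these points and orthogonal to the wall.

By \eqref{eq:cell}, in every nearby partition of $X_G$ each segment still meets only the same two regions, and their wall hyperplane crosses it once. The crossing positions determine the partition, so they range over a semialgebraic set of dimension $D$. The projection of this set onto some $D$ of the coordinates contains a product of open intervals.

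Place $\lfloor N/D\rfloor$ points in each of these intervals, on the corresponding segments. The $D$ crossings can be put independently in any of the gaps, which gives at least $(\lfloor N/D\rfloor+1)^D$ labelings.
\end{proof}

\end{document}
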